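\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ur}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{\Large\bfseries On the componentwise stable computation of the total least squares solution and the singular value decomposition in logarithmic precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}\medskip

The mixed and componentwise condition numbers of the total least squares (TLS) problem describe the error of an algorithm whose backward error is small in every entry of the data. In this paper, we construct a randomized algorithm of this kind that needs no assumption on conditioning, scaling or singular value gaps. Let the zero pattern of $[A,b]\in\R^{m\times(n+1)}$ allow full column rank, let its nonzero entries span $\Lambda$ binary orders of magnitude, and put $P=m\Lambda/(\eps\delta)$. The algorithm performs $O(m^3n\log^2P)$ floating point operations with $O(\log P)$ bits of precision, barring overflow and underflow. With probability at least $1-\delta$, it returns the exact solution of a TLS problem whose data differ from $[A,b]$ by a relative amount of at most $\eps$ in each entry, or it correctly reports that one such problem has no solution. This is derived from a more general result. For every real matrix, with the same order of precision and polynomially many operations, we compute with high probability all nonzero singular values of one componentwise nearby matrix, and all entries of the associated singular vectors, to high relative accuracy. The same holds for the symmetric eigenvalue problem. The constant in the precision bound is large, so the results are theoretical.

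\medskip
\noindent{\em AMS classification:} 65F15, 65F20, 65F35, 65G50

\medskip
\noindent{\em Keywords:} Total least squares problem; Indefinite least squares problem; Componentwise backward error; Mixed and componentwise condition number; Singular value decomposition; High relative accuracy

\section{Introduction}\label{sec.1}

For $A\in\R^{m\times n}$ with $m>n$ and $b\in\R^m$, the total least squares (TLS) problem is
\begin{equation}\label{tls}
{\rm TLS:}\quad \min_{E,f,x}\|[E,f]\|_F\quad\text{subject to}\quad (A+E)x=b+f .
\end{equation}
Suppose that the smallest singular value $\sigma_{n+1}$ of $[A,b]$ is simple, with right singular vector $v$. If $v_{n+1}\ne0$, then \eqref{tls} has the unique solution $x=-v(1:n)/v_{n+1}$, and otherwise it has none \cite{GVL}. In the first case, $x$ also solves the indefinite least squares (ILS) problem of minimizing $\|b-Ax\|_2^2-\sigma^2\|x\|_2^2$ with $\sigma=\sigma_{n+1}$ \cite{CGS}. For $\sigma\neq0$, the augmented system of this ILS problem is
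\begin{equation}\label{aug}
\begin{bmatrix}-\sigma I_m&A\\ A^T&-\sigma I_n\end{bmatrix}
\begin{bmatrix}(Ax-b)/\sigma\\ x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix}.
\end{equation}

Li and Wang \cite{LW} used this connection to derive the partial mixed and componentwise condition numbers of the TLS problem; see also \cite{DS,Zhou}. These numbers measure the change of a linear function $L^Tx$ under perturbations with
\begin{equation}\label{cw}
|\Delta A|\le\eps|A|,\qquad |\Delta b|\le\eps|b|,
\end{equation}
where absolute values and inequalities are taken entry by entry. For sparse or badly scaled data they can be far smaller than the normwise condition number. However, the usual error analysis of the singular value decomposition (SVD) only gives a normwise backward error, to which they do not apply. It is therefore natural to ask whether the accuracy they predict can always be obtained.

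The same question for singular values has a long history. High relative accuracy has been achieved for bidiagonal matrices by Demmel and Kahan \cite{DK}, for scaled diagonally dominant matrices by Barlow and Demmel \cite{BD}, and for acyclic matrices by Demmel and Gragg \cite{DG}. Demmel and Veseli\'c \cite{DV} treated matrices that become well conditioned after a diagonal scaling of a suitable kind. Demmel et al.\ \cite{DGESVD} and Dopico et al.\ \cite{DKM} covered the matrices for which an accurate rank revealing decomposition is available. For arrowhead matrices, the individual entries of the eigenvectors can also be computed accurately, with some use of doubled precision \cite{JSB}. Each of these results needs a hypothesis on the matrix. Some hypothesis is to be expected if a small forward error is demanded, because in the standard model rounded additions and multiplications cannot even guarantee a correct digit in a sum of three numbers \cite{DDHK}. This obstruction does not exclude a small componentwise \emph{backward} error. To our knowledge, the only general way to guarantee one has been to use a precision that grows with the conditioning and the scaling of the matrix.

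To quantify this, define the exponent range of a nonzero matrix $B$ by
\begin{equation}\label{range}
\Lambda(B)=1+\log_2\frac{\max|b_{ij}|}{\min\{|b_{ij}|:b_{ij}\ne0\}} .
\end{equation}
For floating point data, $\log_2\Lambda$ is at most about the length of the exponent field. The bidiagonal matrix of order $n$ with $a\in(0,1/2]$ on the diagonal and $1$ above it has a singular value not exceeding $a^n$. Thus a normwise error bound needs on the order of $n\Lambda$ bits to resolve all singular values.

In this paper, we show that $O(\log(m\Lambda/(\eps\delta)))$ bits suffice for a randomized algorithm with failure probability $\delta$. The number of operations is polynomial in the dimensions and in this number of bits. For every real symmetric matrix, Theorem \ref{thm.eig} gives the nonzero eigenvalues of a single componentwise nearby symmetric matrix, and every entry of their eigenvectors, to high relative accuracy. Corollary \ref{cor.svd} gives the same for the SVD. If the zero pattern of $[A,b]$ allows full column rank, Theorem \ref{thm.tls} gives the \emph{exact} solution of a TLS problem satisfying \eqref{cw}, or a correct report that one such problem has no solution. As a result, the error bounds expressed by the unstructured condition numbers in \cite{LW} are achieved by an algorithm. We stress that the precision is a large constant multiple of $\log_2(m\Lambda/(\eps\delta))$. We do not claim a backward error of the order of the unit roundoff.

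The algorithm perturbs the data at random and then inverts a sequence of shifted matrices of the form appearing in \eqref{aug}. Several of its ingredients come from earlier work. Random perturbation was used to obtain a normwise stable diagonalization algorithm by Banks et al.\ \cite{BGKS}. Cheung and Cucker \cite{CC} showed that independent perturbations of the entries make the componentwise condition numbers of determinants and inverses polynomially bounded, and Lemma \ref{lem.poly} is in the spirit of their argument. Our separation estimate uses spectral averaging, as in the work of Wegner \cite{Weg} and Minami \cite{Min}. We also use the Newton iteration of Schulz \cite{Sch}, and we select a column of a shifted inverse as in \cite{PD}. Three further steps connect these tools. We pass from symmetric to arbitrary perturbations at the price of squaring a condition number. We truncate the Newton iteration so that it resolves arbitrarily small entries of an inverse in fixed precision. Finally, we use a flow decomposition to turn the error in a singular vector into a componentwise backward error.

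Section \ref{sec.2} fixes the arithmetic model and the random perturbation. Section \ref{sec.3} studies the conditioning of the perturbed problem, and Section \ref{sec.4} presents the inversion algorithm. The symmetric eigenvalue problem and the SVD are treated in Section \ref{sec.5}, and the TLS problem in Section \ref{sec.6}. The last section states the limitations of the results.

\section{Preliminaries}\label{sec.2}

Absolute values, inequalities and minima of matrices are entrywise. The $k$th unit vector is $e_k$. For a square matrix $K$, we write $K_j$ for its leading principal submatrix of order $j$. Unless stated otherwise, the constants in $O(\cdot)$ are absolute.

We use the standard model of floating point arithmetic \cite[Chapter 2]{Hig}. Each addition, subtraction, multiplication, division and square root has a relative error of at most $\ur$, and we call $\log_2(1/\ur)$ the number of bits of precision. Comparisons, sign changes and powers of two are exact, and there is no overflow or underflow. Drawing a uniform random number and rounding it counts as one operation. Matrix products are formed conventionally, so that for inner dimension $N$ \cite[Section 3.5]{Hig},
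\begin{equation}\label{mm}
|fl(BC)-BC|\le\big((1+\ur)^N-1\big)|B||C| .
\end{equation}

Let $H=(h_{ij})$ be a nonzero real symmetric matrix of order $N\ge2$, let $\Lambda=\Lambda(H)$, and let $0<\eps,\delta\le1/2$. We normalize $\max|h_{ij}|=1$, so that every nonzero entry has modulus at least $2^{-\Lambda}$. Let $t_{ij}=t_{ji}$ ($i\le j$) and $w_i$ be independent random variables, uniform on $[1,1+\eps]$. There are at most $2N^2$ of them. Put
\begin{equation}\label{pert}
H_t=(h_{ij}t_{ij}),\qquad W=\diag(w_1,\dots,w_N),\qquad \widetilde H=W^{-1/2}H_tW^{-1/2}.
\end{equation}
Then $\widetilde H$ is symmetric and $|\widetilde H-H|\le\eps|H|$. For a real shift $\sigma$, define
\begin{equation}\label{KF}
K(\sigma)=H_t-\sigma W=W^{1/2}(\widetilde H-\sigma I)W^{1/2},\qquad F(\sigma)=|H_t|+|\sigma|W .
\end{equation}
Every minor of $K(\sigma)$ is a polynomial with integer coefficients in the quantities $h_{ij}t_{ij}$ and $\sigma w_i$. Its degree in each random variable is at most two.

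\begin{lemma}\label{lem.poly}
Let $p$ be a nonzero polynomial in the variables $t_{ij},w_i$, of degree at most two in each. Let $\|p\|$ be the largest modulus of its coefficients, and let $0<\gamma\le1$. With probability at least $1-16N^2\gamma/\eps$,
\begin{equation}\label{poly}
|p|\ge(\gamma/4)^{4N^2}\|p\|\qquad\text{and}\qquad \Big|t\frac{\partial p}{\partial t}\Big|\le\frac3\gamma|p|\quad\text{for each variable }t.
\end{equation}
\end{lemma}
\emph{Proof}. First let $p$ depend on one variable $t$. Except with probability $4\gamma/\eps$, we have $|t-\zeta|\ge\gamma$ for each complex root $\zeta$. Since $1\le t\le3/2$, this gives $|tp'(t)|\le3|p(t)|/\gamma$. Considering $|\zeta|\le3$ and $|\zeta|>3$ separately, it also gives $|t-\zeta|\ge\gamma(1+|\zeta|)/4$. Hence $|p(t)|\ge(\gamma/4)^2\|p\|$.

In general, call the variables $t_1,\dots,t_\nu$, where $\nu\le2N^2$. The second inequality in \eqref{poly} follows by conditioning on all variables but one. For the first, let $t_1^{a_1}\cdots t_\nu^{a_\nu}$ be a monomial with a largest coefficient. Let $p_i(t_1,\dots,t_i)$ be the coefficient of $t_{i+1}^{a_{i+1}}\cdots t_\nu^{a_\nu}$ in $p$. Then $|p_0|=\|p\|$, $p_\nu=p$, and $p_{i-1}$ is a coefficient of $p_i$ as a polynomial in $t_i$. So $|p_i|\ge(\gamma/4)^2|p_{i-1}|$ except with probability $4\gamma/\eps$. Adding the $2\nu$ exceptional probabilities completes the proof. $\square$

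\section{The componentwise conditioning of the perturbed problem}\label{sec.3}

The next definition says that every entry of the inverse of every leading submatrix is well conditioned in the relative sense.

\begin{definition}\label{def.reg}
Let $K$ and $F$ be symmetric of order $N$ with $|K|\le F$, and let $\kappa\ge1$. The pair $(K,F)$ is $\kappa$-regular if, for $j=1,\dots,N$, the matrix $K_j$ is nonsingular and
\begin{equation}\label{reg}
|K_j^{-1}|\,F_j\,|K_j^{-1}|\le\kappa|K_j^{-1}| .
\end{equation}
\end{definition}

Lemma \ref{lem.poly} only controls derivatives in symmetric directions, in which two terms may cancel. Rounding errors need not be symmetric, and structured componentwise condition numbers can be much smaller than unstructured ones \cite{Rump}. The loss is limited, however, when all entries of the inverse are controlled at once.

\begin{theorem}\label{thm.sym}
Let $K$ and $F$ be symmetric of order at most $N$, with $|K|\le F$ and $K$ nonsingular, and let $X=K^{-1}$. Suppose that for some $\kappa_0\ge1$ and all $a,b,j,k$,
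\begin{equation}\label{symcond}
F_{ab}\,|X_{ja}X_{bk}+X_{jb}X_{ak}|\le\kappa_0|X_{jk}| .
\end{equation}
Then $|X|F|X|\le N^4\kappa_0^2|X|$.
\end{theorem}
\emph{Proof}. Fix $j,k$, and put $y=Xe_j$ and $z=Xe_k$. Choose $s_a\in\{1,-1\}$ with $z_a=s_a|z_a|$, and define $v_a=s_a|y_a|$. Then
\[
|z_av_b-z_bv_a|=\big||z_ay_b|-|z_by_a|\big|\le|z_ay_b+z_by_a| .
\]
Moreover,
\[
z_a(Kv)_a=\sum_bK_{ab}(z_av_b-z_bv_a)+v_a(Kz)_a .
\]
Since $Kz=e_k$ and $|v_k|=|X_{jk}|$, summing over $a$ and using \eqref{symcond} gives
\begin{equation}\label{zKv}
|z|^T|Kv|\le(N^2\kappa_0+1)|X_{jk}| .
\end{equation}
Now fix $a,b$ and let $S=F_{ab}(e_ae_b^T+e_be_a^T)$. By \eqref{symcond}, $|XSz|\le\kappa_0|z|$. The two terms of $v^TSz$ have the common sign $s_as_b$. Therefore
\[
F_{ab}(|y_a||z_b|+|y_b||z_a|)=|v^TSz|=|(Kv)^TXSz|\le\kappa_0(N^2\kappa_0+1)|X_{jk}|
\]
by \eqref{zKv}. Summing over all $a,b$ yields $2|y|^TF|z|\le2N^4\kappa_0^2|X_{jk}|$. $\square$

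\begin{theorem}\label{thm.reg}
Let $T\ge1$, and let $\mathcal G$ be a fixed set of $g$ shifts with $2^{-T}\le|\sigma|\le2^T$. Put
\begin{equation}\label{kappa}
\gamma=\frac{\eps\delta}{64N^5g},\qquad \kappa=\frac{576N^4}{\gamma^2},\qquad R=4N^2\log_2\frac4\gamma+N(\Lambda+2T+2+\log_2N).
\end{equation}
With probability at least $1-\delta/4$, the following holds for all $\sigma\in\mathcal G$. The pair $(K(\sigma),F(\sigma))$ is $\kappa$-regular, and the nonzero entries of all $K_j(\sigma)^{-1}$ have moduli in $[2^{-R},2^R]$.
\end{theorem}
\emph{Proof}. For each shift, the leading submatrices have at most $N^3$ determinants and cofactors in total. Apply Lemma \ref{lem.poly} to those that are not the zero polynomial. The total failure probability is at most $16N^5g\gamma/\eps=\delta/4$.

Outside this event, all the determinants are nonzero. Let $X$ be the inverse of a leading submatrix. Each entry $X_{jk}$ is a quotient of two minors. Hence $|t\,\partial X_{jk}/\partial t|\le6|X_{jk}|/\gamma$ for each variable $t$, and this is also true when the cofactor is the zero polynomial. For $a\neq b$,
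\[
t_{ab}\frac{\partial X_{jk}}{\partial t_{ab}}=-h_{ab}t_{ab}(X_{ja}X_{bk}+X_{jb}X_{ak}).
\]
The corresponding expressions for $t_{aa}$ and $w_a$ are $-h_{aa}t_{aa}X_{ja}X_{ak}$ and $\sigma w_aX_{ja}X_{ak}$. Thus \eqref{symcond} holds with $\kappa_0=24/\gamma$, and Theorem \ref{thm.sym} gives $\kappa$-regularity.

A nonzero coefficient of a minor is a nonzero integer times a product of at most $N$ factors $h_{ij}$ and $\sigma$. Also, the entries of $K(\sigma)$ have moduli at most $2^{T+2}$. So each nonzero minor under consideration has modulus between $(\gamma/4)^{4N^2}2^{-N(\Lambda+T)}$ and $(N2^{T+2})^N$. The quotient of these bounds is $2^R$. $\square$

\medskip
We next locate the spectrum of $\widetilde H$. From now on, $T$ is the least power of two such that
\begin{equation}\label{T}
T>4N^2\log_2\frac4{\gamma_0}+N(\Lambda+\log_2(2N)),\qquad\text{where }\gamma_0=\frac{\eps\delta}{64N^2}.
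\end{equation}

\begin{lemma}\label{lem.range}
Let $r$ be the largest order of a minor of $H_t$ that is not the zero polynomial. With probability at least $1-\delta/4$, the matrix $\widetilde H$ has rank $r$, and its nonzero eigenvalues have moduli in $(2^{-T},2^T)$.
\end{lemma}
\emph{Proof}. By Lemma \ref{lem.poly}, a fixed such minor has modulus at least $d=(\gamma_0/4)^{4N^2}2^{-N\Lambda}$ with the stated probability. Then $H_t$ has rank $r$, and the product of its nonzero singular values is at least $d$. Since $\|H_t\|_2\le2N$, each of them is at least $d/(2N)^{N-1}$. Passing to $\widetilde H$ multiplies each singular value by a factor in $[2/3,1]$, and the claim follows from \eqref{T}. $\square$

\medskip
Let $p_{jk}(\sigma)$ be the $(j,k)$ entry of the adjugate of $K(\sigma)$, regarded as a polynomial in $\sigma$. Its degree is less than $N$. It does not depend on $w_k$, because row $k$ is deleted in forming it. This observation controls both the eigenvalue gaps and the small entries of the eigenvectors.

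\begin{theorem}\label{thm.sep}
Let $\rho=\eps\delta/(48N^5)$. With probability at least $1-\delta/4$, every nonzero eigenvalue $\lambda$ of $\widetilde H$ has the following properties.
\begin{enumerate}
\item[{\rm(i)}] Let $\Pi$ be the orthogonal projector onto its eigenspace, and let $\Pi_{kk}\ge1/(2N)$. Then $|\lambda-\zeta|\ge\rho|\lambda|$ for every complex root $\zeta$ of every nonzero polynomial among $p_{1k},\dots,p_{Nk}$.
\item[{\rm(ii)}] The eigenvalue $\lambda$ is simple, and $|\lambda-\lambda'|\ge\rho|\lambda|$ for every other eigenvalue $\lambda'$.
\end{enumerate}
\end{theorem}
\emph{Proof}. Fix $k$ and condition on all variables except $w_k$. This fixes the roots in (i), of which there are at most $N^2$. If $|\lambda-\zeta|<\rho|\lambda|$, then $\zeta\ne0$ and $\big|\ln|\lambda|-\ln|\zeta|\big|\le2\rho$. So a violation of (i) forces $\ln|\lambda|$ into a fixed set $\mathcal E$ of measure at most $4N^2\rho$.

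By Rellich's theorem \cite[Section II.6]{Kato}, the eigenvalues $\lambda_a$ and orthonormal eigenvectors $q_a$ of a symmetric matrix depending analytically on one real parameter can be chosen analytic in that parameter. Here
\[
\frac{d\widetilde H}{dw_k}=-\frac{e_ke_k^T\widetilde H+\widetilde He_ke_k^T}{2w_k},\qquad\text{so}\qquad
\frac{d\lambda_a}{dw_k}=-\frac{\lambda_a(e_k^Tq_a)^2}{w_k}.
\]
Thus each branch either vanishes identically or never vanishes, and in the second case $\ln|\lambda_a|$ is monotone. A change of variables on each branch gives
\[
\int_1^{1+\eps}\sum_{a:\ \lambda_a\neq0,\ \ln|\lambda_a|\in\mathcal E}(e_k^Tq_a)^2\,dw_k\le\frac32N\cdot4N^2\rho=6N^3\rho .
\]
The integrand is at least $1/(2N)$ wherever (i) fails for this $k$. That event therefore has probability at most $12N^4\rho/\eps$. Summing over $k$ gives $\delta/4$.

To deduce (ii), choose $k$ with $\Pi_{kk}\ge1/N$. The roots of $p_{kk}$ are the eigenvalues of $\widetilde H$ with row and column $k$ deleted. By Cauchy's interlacing theorem, one of them lies in the closed interval between $\lambda$ and any other eigenvalue, counted with multiplicity. Now apply (i). $\square$

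\section{Inversion with small relative error in every entry}\label{sec.4}

Let $(K,F)$ be $\kappa$-regular. We compute the inverses of $K_1,\dots,K_N$ in turn. At stage $j$, write $X=K_j^{-1}$, $\bar X=\diag(K_{j-1}^{-1},0)$ and $e=e_j$, with $\bar X=0$ if $j=1$. The bordering formula is
\begin{equation}\label{border}
z=e-\bar XK_je,\qquad s=e^TK_jz,\qquad X=\bar X+zz^T/s .
\end{equation}
In particular, $Xe=z/s$ and $X_{jj}=1/s$.

The last sum in \eqref{border} can suffer from cancellation that no small relative perturbation removes. For example, the $(1,1)$ entry of the inverse of $\left[\begin{smallmatrix}1&1\\1&d\end{smallmatrix}\right]$ is obtained as $1+1/(d-1)$, although it is about $-d$ for tiny $d$. The resulting errors are measured by the rank one matrix
\[
Y=\frac{|z||z|^T}{|s|}=\frac{|Xe||Xe|^T}{|X_{jj}|}.
\]
The last column of \eqref{reg} and its last entry give
\begin{equation}\label{zbounds}
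|X|F_j|z|\le\kappa|z|,\qquad |z|^TF_j|z|\le\kappa|s| .
\end{equation}
Consequently,
\begin{equation}\label{Ybounds}
|X|F_jY\le\kappa Y,\qquad YF_j|X|\le\kappa Y,\qquad YF_jY\le\kappa Y .
\end{equation}
Algorithm \ref{alg.inv} removes the errors proportional to $Y$ by Newton steps. Before each step, it discards the entries that cannot yet be distinguished from these errors.

\begin{algorithm}[htbp]
\caption{Bordering with truncated Newton steps}\label{alg.inv}
The input is an approximation $\widehat K$ of $K$ and parameters $\kappa,\eta,R$. Put $\theta_i=2^{-2^i}/(500\kappa)$, and let $l$ be the least integer with $2^l\ge4R+\log_2(1/\eta)$. For $j=1,\dots,N$:
\begin{enumerate}
\item Set $Z=\diag(\widehat X_{j-1},0)$. Compute $\hat z=e_j-Z\widehat K_je_j$, $\hat s=e_j^T\widehat K_j\hat z$ and $Q=\hat z\hat z^T/\hat s$. Replace $Z$ by $Z+Q$.
\item For $\theta=\theta_0,\theta_0,\theta_1,\theta_1,\dots,\theta_{l-1},\theta_{l-1},\theta_l$ in this order:
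\begin{enumerate}
\item set to zero every entry with $|Z_{ab}|\le4\theta|Q_{ab}|$;
\item replace $Z$ by $2Z-Z(\widehat K_jZ)$.
\end{enumerate}
\item Set $\widehat X_j=Z$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm.inv}
Let $(K,F)$ be $\kappa$-regular, and let the nonzero entries of all $K_j^{-1}$ have moduli in $[2^{-R},2^R]$. Suppose that
\begin{equation}\label{prec}
0<\eta\le10^{-5}\kappa^{-3},\qquad |\widehat K-K|\le\omega F,\qquad \ur\le\omega\le\frac{\eta}{500N\kappa}.
\end{equation}
Then Algorithm \ref{alg.inv} uses $O(N^3l)$ operations for each $j$, and
\[
|\widehat X_j-K_j^{-1}|\le\eta|K_j^{-1}|,\qquad j=1,\dots,N .
\]
\end{theorem}
\emph{Proof}. We use induction on $j$. Put $\bar\omega=(1+\omega)^{2N+4}-1$, so that $\bar\omega\le8N\omega\le\eta/(60\kappa)$. Say that $Z$ has accuracy $(\alpha,\theta)$ if
\[
|Z-X|\le\alpha|X|+\theta Y .
\]

\emph{Bordering.} Since $|\bar X|\le|X|+Y$ and $e\le|z|$, \eqref{zbounds} implies $|\bar X|F_je\le2\kappa|z|$ and $e^TF_j|z|\le\kappa|s|$. By the induction hypothesis and \eqref{mm},
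\[
|\hat z-z|\le(\eta+2\bar\omega)|\bar X|F_je\le3\kappa\eta|z|,\qquad
|\hat s-s|\le(3\kappa\eta+2\bar\omega)e^TF_j|z|\le4\kappa^2\eta|s| .
\]
Hence $|Q-zz^T/s|\le11\kappa^2\eta Y$. After Step 1, $Z$ has accuracy $(2\eta,13\kappa^2\eta)$, and so it has accuracy $(5\kappa\eta,\theta_0)$. Also, the computed thresholds in Step 2(a) lie between $2\theta Y_{ab}$ and $8\theta Y_{ab}$.

\emph{Truncation.} Let $Z$ have accuracy $(\alpha,\theta)$ with $\alpha\le1/2$, and apply Step 2(a) with this $\theta$. An entry that is kept satisfies $\theta Y_{ab}\le|Z_{ab}|/2$. So $|Z_{ab}|\le\frac32|X_{ab}|+\frac12|Z_{ab}|$, that is, $|Z_{ab}|\le3|X_{ab}|$. An entry that is discarded satisfies $\frac12|X_{ab}|\le|Z_{ab}|+\theta Y_{ab}\le9\theta Y_{ab}$. Therefore the truncated matrix $Z$ and its error $E=Z-X$ satisfy
\begin{equation}\label{trunc}
|Z|\le3|X|,\qquad |E|\le\alpha|X|+D,\qquad\text{where } D=\min(4|X|,18\theta Y).
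\end{equation}

\emph{The Newton step.} In exact arithmetic, $2Z-ZK_jZ-X=-EK_jE$. The rounding errors and the error in $\widehat K$ contribute at most
\[
\bar\omega(2|Z|+|Z|F_j|Z|)\le15\kappa\bar\omega|X|\le\tfrac14\eta|X| .
\]
Thus the new iterate $Z'$ satisfies
\begin{equation}\label{newton}
|Z'-X|\le|E|F_j|E|+\tfrac14\eta|X| .
\end{equation}
By \eqref{reg}, \eqref{Ybounds} and \eqref{trunc},
\[
|E|F_j|E|\le\alpha^2\kappa|X|+\alpha(|X|F_jD+DF_j|X|)+324\kappa\theta^2Y .
\]
The middle term is bounded both by $36\alpha\kappa\theta Y$ and by $8\alpha\kappa|X|$. Hence $Z'$ has both of the accuracies
\begin{align}
&\big(\alpha^2\kappa+\tfrac14\eta,\ (36\alpha\kappa+324\kappa\theta)\theta\big),\label{stepB}\\
&\big(\alpha^2\kappa+8\alpha\kappa+\tfrac14\eta,\ 324\kappa\theta^2\big).\label{stepA}
\end{align}

\emph{The iteration.} Note that $\theta_i\le1/(1000\kappa)$ and $324\kappa\theta_i^2\le\theta_{i+1}$. Suppose that $Z$ has accuracy $(5\kappa\eta,\theta_i)$. By \eqref{stepB} and \eqref{prec}, the first step with $\theta_i$ produces accuracy $(\eta/2,\theta_i)$. By \eqref{stepA}, the second then produces accuracy $(5\kappa\eta,\theta_{i+1})$. Consequently, the final step leaves accuracy $(\eta/2,\theta_l)$.

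If $X_{ab}\ne0$, then $Y_{ab}\le2^{3R}\le2^{4R}|X_{ab}|$, so $\theta_lY_{ab}\le\eta|X_{ab}|/2$. If $X_{ab}=0$, then the error in that entry is zero, because \eqref{newton} and $|E|\le4|X|$ give $|Z'-X|\le(16\kappa+1)|X|$. This proves the error bound. The operation count is clear. $\square$

\begin{remark}{\rm
The truncation is what makes the two estimates \eqref{stepB} and \eqref{stepA} available together. The first restores the relative error. The second essentially squares $\theta$, even when $\theta$ is far below $\ur$. For this reason the precision in \eqref{prec} does not depend on $R$, and the number of steps depends on it only logarithmically.}
\end{remark}

\section{The symmetric eigenvalue problem and the SVD}\label{sec.5}

Let $0<\xi\le\eps$ be the desired relative accuracy of the output. For a power of two $\tau\le1$, define the grid
\[
\mathcal G(\tau)=\{\pm2^{i\tau}:\ i\in\mathbb Z,\ |i\tau|\le T\},
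\]
which has at most $6T/\tau$ points. We take $\tau$ to be the largest power of two not exceeding $\xi\rho/(100N)$. Let $\kappa$ and $R$ be given by \eqref{kappa} for this grid, and put $\eta=10^{-5}\kappa^{-3}$. These parameters depend only on $N,\Lambda,\eps,\xi,\delta$, and we regard them as given. With
\begin{equation}\label{P}
P=\frac{N\Lambda}{\xi\delta},
\end{equation}
each of $T$, $1/\rho$, $1/\tau$, $\kappa$, $R$ and $1/\eta$ is at most $P^{O(1)}$. Moreover, $\eta\le10^{-5}\xi$.

\begin{algorithm}[htbp]
\caption{Componentwise stable eigendecomposition}\label{alg.eig}
\begin{enumerate}
\item Draw the variables $t_{ij}$ and $w_i$.
\item For a shift $\sigma\in\mathcal G(\tau)$, let $\nu(\sigma)$ be the number of indices $j$ with $(\widehat X_j)_{jj}<0$ when Algorithm \ref{alg.inv} is applied to $K(\sigma)$. Compute $\nu(-2^{-T})$ and $\nu(2^{-T})$.
\item For each $a\in\{1,\dots,N\}$ with $a\le\nu(-2^{-T})$ or $a>\nu(2^{-T})$:
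\begin{enumerate}
\item By bisection with geometric means on the negative or positive half of the grid, respectively, find adjacent grid points $\sigma<\sigma'$ with $\nu(\sigma)<a\le\nu(\sigma')$. Return $\hat\lambda_a=\sigma$.
\item Compute $G=W^{1/2}K(\sigma)^{-1}W^{1/2}$ using Algorithm \ref{alg.inv}. Choose $k$ maximizing $|G_{kk}|$, and return $\hat q_a=Ge_k/\|Ge_k\|_2$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}[\bf Symmetric eigenvalue problem]\label{thm.eig}
There is an absolute constant $c$ with the following property. Let $H$ be any nonzero real symmetric matrix of order $N\ge2$, let $0<\xi\le\eps\le1/2$ and $0<\delta\le1/2$, and let $\ur\le P^{-c}$ with $P$ as in \eqref{P}. Then Algorithm \ref{alg.eig} performs $O(N^5\log^2P)$ operations. The symmetric matrix $\widetilde H$ in \eqref{pert} satisfies $|\widetilde H-H|\le\eps|H|$, and with probability at least $1-\delta$ the following holds. The nonzero eigenvalues $\lambda_a$ of $\widetilde H$ are simple, the algorithm returns exactly one pair for each of them, and
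\begin{equation}\label{eigerr}
|\hat\lambda_a-\lambda_a|\le\xi|\lambda_a|,\qquad |\hat q_a-q_a|\le\xi|q_a|,
\end{equation}
where $q_a$ is a unit eigenvector of $\widetilde H$ for $\lambda_a$.
\end{theorem}
\emph{Proof}. We work on the intersection of the events in Theorem \ref{thm.reg} for $\mathcal G(\tau)$, Lemma \ref{lem.range} and Theorem \ref{thm.sep}. It has probability at least $1-3\delta/4$. The first event concerns the whole grid, so it does not matter that the shifts are chosen adaptively.

Each shift is reached from $\pm2^{\pm T}$ by $O(\log P)$ geometric means, and is therefore computed with relative error $O(\ur\log P)$. Normalizing $H$, rounding the random variables and forming \eqref{KF} add $O(1)$ rounding errors to each term. So the matrix passed to Algorithm \ref{alg.inv} satisfies $|\widehat K-K(\sigma)|\le O(\ur\log P)F(\sigma)$. For $c$ large enough, \eqref{prec} holds and Theorem \ref{thm.inv} applies.

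In particular, the signs of the numbers $(K_j^{-1})_{jj}=\det K_{j-1}/\det K_j$ are computed correctly. These numbers are the reciprocals of the pivots in the $LDL^T$ factorization of $K(\sigma)$. By Sylvester's law of inertia, $\nu(\sigma)$ is the number of eigenvalues of $\widetilde H$ below $\sigma$. Number the eigenvalues increasingly. By Lemma \ref{lem.range}, Step 3 runs exactly over the indices of the nonzero ones. Write $\lambda=\lambda_a$ and $q=q_a$. Step 3(a) encloses $\lambda$ between adjacent grid points, and $2^\tau\le1+\tau$, so
\begin{equation}\label{close}
|\sigma-\lambda|\le\tau|\lambda| .
\end{equation}
Since the rounding error in $\hat\lambda_a$ is $O(\ur\log P)|\lambda|$, the first bound in \eqref{eigerr} follows.

The exact matrix $G$ equals $(\widetilde H-\sigma I)^{-1}$. By Theorem \ref{thm.sep}(ii), \eqref{close} and the spectral decomposition, for every $i$,
\[
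|(\lambda-\sigma)G_{ii}-(e_i^Tq)^2|\le\frac{\tau}{\rho-\tau}\le\frac1{100N}.
\]
Some $(e_i^Tq)^2$ is at least $1/N$, and the entries of $G$ are computed with relative error $\eta+O(\ur)\le\xi/100$. Hence the selected index satisfies $(e_k^Tq)^2\ge1/(2N)$, and Theorem \ref{thm.sep}(i) applies to it.

It follows that $p_{kk}(\lambda)\ne0$. Thus column $k$ of the adjugate of $K(\lambda)$ is a nonzero null vector of $K(\lambda)$, and the vector with entries $\sqrt{w_j}\,p_{jk}(\lambda)$ is a nonzero multiple of $q$. On the other hand, $Ge_k$ is a multiple of the vector with entries $\sqrt{w_j}\,p_{jk}(\sigma)$. If $p_{jk}$ is the zero polynomial, both entries vanish. Otherwise, taking the product over its roots,
\[
\left|\frac{p_{jk}(\sigma)}{p_{jk}(\lambda)}-1\right|
=\left|\prod_\zeta\Big(1+\frac{\sigma-\lambda}{\lambda-\zeta}\Big)-1\right|
\le\Big(1+\frac\tau\rho\Big)^N-1\le\frac\xi{50}.
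\]
So the computed column is a multiple of a vector $q'$ with $|q'-q|\le\xi|q|/10$. After normalization and a choice of sign for $q$, the relative error in each entry is at most $\xi/4+O(N\ur)\le\xi$.

Finally, there are $O(N\log P)$ calls of Algorithm \ref{alg.inv}, and $l=O(\log P)$. $\square$

\begin{corollary}[\bf SVD]\label{cor.svd}
Let $C\in\R^{m\times p}$ be any nonzero matrix with $m\ge p$. Let $\xi,\eps,\delta,\ur$ be as in Theorem \ref{thm.eig}, with $N=m+p$ and $\Lambda=\Lambda(C)$. In $O(m^3p^2\log^2P)$ operations one can compute matrices $\widehat U,\widehat\Sigma,\widehat V$ with the following property. With probability at least $1-\delta$, there is a matrix $\widetilde C$ with a compact SVD $\widetilde C=U\Sigma V^T$, in which $\Sigma$ contains the nonzero singular values, such that
\[
|\widetilde C-C|\le\eps|C|,\qquad |\widehat\Sigma-\Sigma|\le\xi\Sigma,\qquad |\widehat U-U|\le\xi|U|,\qquad |\widehat V-V|\le\xi|V| .
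\]
A single singular triple costs $O(m^3p\log^2P)$ operations.
\end{corollary}
\emph{Proof}. Apply Algorithm \ref{alg.eig} to $H=\left[\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right]$. The matrix $\widetilde H$ has the same form, with a block $\widetilde C$. Its positive eigenvalues are the nonzero singular values of $\widetilde C$. Multiplying their unit eigenvectors by $\sqrt2$ gives the stacked left and right singular vectors, and the error bound in the preceding proof leaves room for this rounding. The leading block of order $m$ of $K(\sigma)$ is diagonal and can be inverted directly with relative error at most $\eta$. So only $p$ stages of Algorithm \ref{alg.inv} are needed for each shift. $\square$

\begin{remark}{\rm
Append zeros to the computed singular values if the rank is less than $p$. On the event of Corollary \ref{cor.svd}, for every $i$,
\[
(1-\xi)\min_{|\Delta C|\le\eps|C|}\sigma_i(C+\Delta C)\le\hat\sigma_i\le(1+\xi)\max_{|\Delta C|\le\eps|C|}\sigma_i(C+\Delta C).
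\]
Thus any singular value that the entries determine to high relative accuracy is computed to high relative accuracy, even if the others are not so determined. In contrast to \cite{BD,DG,DGESVD,DK,DV,DKM}, the matrix need not belong to any special class. On their own classes, those algorithms are much cheaper and use fewer digits.}
\end{remark}

\section{Componentwise backward stability for the TLS problem}\label{sec.6}

Corollary \ref{cor.svd} gives a vector close to the solution of a nearby TLS problem. To obtain an exact solution, we move the remaining forward error into the data. The next lemma does this with no dependence on a condition number.

\begin{lemma}\label{lem.flow}
Let $Cv=\sigma y$ and $C^Ty=\sigma v$ with $\sigma>0$. Let $v'_j=g_jv_j$, where $g_j>0$ and $|\ln g_j|\le\beta$. Then there are $C'$ and $y'$ such that
\[
C'v'=\sigma y',\qquad C'^Ty'=\sigma v',\qquad |C'-C|\le(e^{4\beta}-1)|C| .
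\]
\end{lemma}
\emph{Proof}. Consider the bipartite graph on the row and column indices. Send the flow $\phi_{ij}=y_ic_{ij}v_j$ from row $i$ to column $j$, reversing the edge when $\phi_{ij}<0$. Row $i$ has net outflow $\sigma y_i^2\ge0$, and column $j$ has net inflow $\sigma v_j^2\ge0$. By the flow decomposition theorem \cite[Theorem 3.5]{AMO}, this flow is a sum of positive flows along directed cycles and along directed paths, each path leading from a vertex with positive net outflow to one with positive net inflow.

Multiply the flow on every path ending at column $j$ by $g_j^2$, and keep the cycles. All paths and cycles use a given edge in the same direction. Hence the new edge flows are $a_{ij}\phi_{ij}$ with $|\ln a_{ij}|\le2\beta$. The new net inflow at column $j$ is $\sigma (v'_j)^2$. The new net outflow at row $i$ is $\sigma r_i^2y_i^2$ with $|\ln r_i|\le\beta$. We take $a_{ij}=1$ if $\phi_{ij}=0$, and $r_i=1$ if $y_i=0$. Define
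\[
y'_i=r_iy_i,\qquad c'_{ij}=\frac{a_{ij}}{r_ig_j}c_{ij}.
\]
The bound on $C'-C$ follows, and $y'_ic'_{ij}v'_j=a_{ij}\phi_{ij}$. If $y_i\ne0$, summing this identity over $j$ gives $(C'v')_i=\sigma y'_i$. If $y_i=0$, then $(C'v')_i=(Cv)_i=0$. Similarly, summing over $i$ gives $(C'^Ty')_j=\sigma v_j'$ if $v_j\neq0$, while $(C'^Ty')_j=(C^Ty)_j/g_j=0$ if $v_j=0$. $\square$

\medskip
We must also ensure that the singular value remains the smallest one. Let $C=[A,b]$ and $N=m+n+1$, and use all the preceding constructions with $\eps/2$ in place of $\eps$. Let $\tau_*$ be the largest power of two not exceeding $\rho/2$, and let $\kappa_*$ be the value of $\kappa$ in \eqref{kappa} for the coarse grid $\mathcal G(\tau_*)$. Neither depends on $\xi$, so we may choose
\begin{equation}\label{xi}
\xi=\frac{\eps}{100\kappa_*}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Componentwise backward stable TLS solver}\label{alg.tls}
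\begin{enumerate}
\item Apply the method of Corollary \ref{cor.svd} to $[A,b]$, with backward tolerance $\eps/2$ and with $\xi$ from \eqref{xi}. Compute only the right singular vector $\hat v$ for the smallest nonzero singular value.
\item If $\hat v_{n+1}=0$, report that a nearby problem has no solution. Otherwise return $\hat x=-\hat v(1:n)/\hat v_{n+1}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[\bf TLS problem]\label{thm.tls}
There is an absolute constant $c'$ with the following property. Let $A\in\R^{m\times n}$ and $b\in\R^m$ with $m>n$, and suppose that some matrix with the zero pattern of $[A,b]$ has full column rank. Let $0<\eps,\delta\le1/2$, put $P_0=m\Lambda([A,b])/(\eps\delta)$, and let $\ur\le P_0^{-c'}$. Then Algorithm \ref{alg.tls} performs $O(m^3n\log^2P_0)$ operations. With probability at least $1-\delta$, there are $\Delta A$ and $\Delta b$ with
\[
|\Delta A|\le\eps|A|,\qquad |\Delta b|\le\eps|b|
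\]
for which one of the following holds.
\begin{enumerate}
\item[{\rm(i)}] The algorithm returns $\hat x$, and $\hat x$ is exactly the unique TLS solution for $A+\Delta A$ and $b+\Delta b$.
\item[{\rm(ii)}] The algorithm makes the report in Step 2, and the TLS problem for $A+\Delta A$ and $b+\Delta b$ has no solution.
\end{enumerate}
\end{theorem}
\emph{Proof}. We have $1/\xi\le P_0^{O(1)}$, and hence $P\le P_0^{O(1)}$. So the precision and the cost follow from Corollary \ref{cor.svd}. We work on the three events used in the proof of Theorem \ref{thm.eig}, together with the event of Theorem \ref{thm.reg} for $\mathcal G(\tau_*)$. Their intersection has probability at least $1-\delta$.

By the assumption on the zero pattern and Lemma \ref{lem.range}, $\widetilde C$ has full column rank. Its smallest singular value $\tilde\sigma$ is simple, and its right singular vector $v$ satisfies $|\hat v-v|\le\xi|v|$. If $\hat v_{n+1}=0$, then $v_{n+1}=0$, and (ii) holds with $[\Delta A,\Delta b]=\widetilde C-C$.

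Otherwise, allowing for the rounding in Step 2, $[\hat x^T,-1]^T$ is a multiple of a vector $v'$ with $v'_j=g_jv_j$ and $|\ln g_j|\le2\xi$. By Lemma \ref{lem.flow}, there is a matrix $C'$ with
\[
C'^TC'v'=\tilde\sigma^2v',\qquad |C'-\widetilde C|\le(e^{8\xi}-1)|\widetilde C|\le9\xi|\widetilde C| .
\]
Since $|\widetilde C-C|\le\eps|C|/2$, \eqref{xi} gives $|C'-C|\le\eps|C|$.

It remains to show that $\tilde\sigma$ is the smallest singular value of $C'$ and is simple. Let $\sigma_*$ be the least point of $\mathcal G(\tau_*)$ above $\tilde\sigma$. Then $\sigma_*<(1+\rho)\tilde\sigma$. By Theorem \ref{thm.sep}(ii), exactly $n$ singular values of $\widetilde C$ exceed $\sigma_*$. Thus $K(\sigma_*)$ has exactly $n$ positive eigenvalues. Put
\[
H'=\begin{bmatrix}0&C'\\C'^T&0\end{bmatrix},\qquad \Delta=W^{1/2}(H'-\widetilde H)W^{1/2},\qquad X=K(\sigma_*)^{-1}.
\]
Then $|\Delta|\le9\xi F(\sigma_*)$. Let $d>0$ be the vector of row sums of $|X|$. By $\kappa_*$-regularity, $|X\Delta|d\le9\xi\kappa_*d<d$, so the spectral radius of $X\Delta$ is less than one. Hence the symmetric matrix $K(\sigma_*)+t\Delta$ is nonsingular for $0\le t\le1$, and its inertia is constant. At $t=1$ it equals $W^{1/2}(H'-\sigma_*I)W^{1/2}$. Therefore exactly $n$ of the $n+1$ singular values of $C'$ exceed $\sigma_*$, and the remaining one is $\tilde\sigma$. This proves (i) with $[\Delta A,\Delta b]=C'-C$. $\square$

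\medskip
The assumption on the zero pattern holds whenever $\sigma_{n+1}>0$, and also whenever $[A,b]$ has no zero entries. We can now return to the partial mixed and componentwise condition numbers $\kappa_{mTLS}(A,b)$ and $\kappa_{cTLS}(A,b)$ with respect to a matrix $L$, whose expressions are given in \cite[Section 5]{LW}.

\begin{corollary}\label{cor.cond}
Suppose that the smallest singular value of $A$ exceeds $\sigma_{n+1}>0$, and let $x$ be the TLS solution. For all sufficiently small $\eps$ and with $\ur$ as in Theorem \ref{thm.tls}, Algorithm \ref{alg.tls} returns, with probability at least $1-\delta$, a vector $\hat x$ with the following property. For every $L\in\R^{n\times k}$ such that $L^Tx$ has no zero entry,
\[
\frac{\|L^T(\hat x-x)\|_\infty}{\|L^Tx\|_\infty}\le\kappa_{mTLS}(A,b)\,\eps+O(\eps^2),\qquad
\max_i\frac{|(L^T(\hat x-x))_i|}{|(L^Tx)_i|}\le\kappa_{cTLS}(A,b)\,\eps+O(\eps^2).
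\]
Here the constants in $O(\eps^2)$ depend on $A$, $b$ and $L$.
\end{corollary}
\emph{Proof}. Near $(A,b)$ the TLS solution exists, is unique and is a smooth function of the data. So alternative (ii) of Theorem \ref{thm.tls} is impossible for small $\eps$. By definition, the two condition numbers are the sharp first order coefficients of these errors under the perturbations \eqref{cw}. Now apply alternative (i). $\square$

\begin{remark}{\rm
In correctly rounded binary arithmetic with unit roundoff $\ur_0$, any fixed multiple of the precision can be simulated at a constant factor in cost \cite{Pri}. Suppose that $m$, $\Lambda$ and $1/\delta$ are at most $1/\ur_0$, and that exponents are stored separately to avoid overflow and underflow. Then the above results hold with $\eps=\ur_0$ and with operation counts of the same order. The output consists of multiword numbers, and rounding it to single words adds a relative error $\ur_0$ to each entry.}
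\end{remark}

\section{Conclusion}

We have shown that, for every real matrix, the compact SVD of a componentwise nearby matrix can be computed with high probability to high relative accuracy in every entry. The algorithm needs logarithmic precision and polynomially many operations, and the same is true for the nonzero eigenpairs of a symmetric matrix. For TLS problems whose zero pattern allows full column rank, this leads to a randomized solver with a small componentwise backward error, to which the partial mixed and componentwise condition numbers apply.

The operation counts are well above those of the usual methods, and the constants $c$ and $c'$ are large. We have not tried to optimize them, and we report no numerical experiments. The backward perturbations preserve zeros, signs and, in the eigenvalue problem, symmetry. They do not preserve Toeplitz or Hankel structure, so our results do not achieve the structured condition numbers of \cite{LW}. It remains open whether this is possible in logarithmic precision, whether randomization can be avoided, and whether the cost can be brought down to that of the usual SVD.

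\end{document}
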